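# Parallel Best Policy Identification in Heterogeneous Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the time that $K\ge 2$ agents need to learn a shared $\varepsilon$-optimal policy when each agent interacts with its own Markov decision process. For $S$ states, $A$ actions and horizon $H$, under mild conditions on the parameters, the answer is
$$\tilde\Theta\left(\frac{S^2AH^3}{\varepsilon^2}\min\Big\{1,\frac HK\Big\}+\frac{SAH^2}{\varepsilon}\right)$$
episodes per agent. The algorithm communicates once, while the lower bound allows unlimited communication. Thus, up to logarithmic factors, two heterogeneous agents are $S$ times slower than a single agent, $SH$ agents are needed to break even, and the speedup saturates at $H/\varepsilon$. We also show that $\tilde\Theta(S^2AH^4/\varepsilon^2)$ episodes in total are necessary and sufficient to learn a policy for an arbitrary distribution of environments.

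## 1 Introduction

The collaborative learning (CL) model [HKK+13, TZZ19] asks how much faster $K$ agents can learn than one, and how often they must communicate to do so. Karpov and Zhang [KZ24] posed this question for agents with different environments. They proved that heterogeneity increases the number of rounds needed for best arm identification. In bandits, however, the speedup itself survives: given logarithmically many rounds, $K$ heterogeneous agents are almost $K$ times faster than one.

Bandits serve in this line of work as a test case for parallel reinforcement learning, where environments can also differ in their dynamics. We settle the worst-case time-round tradeoff for tabular reinforcement learning and find a different picture: *heterogeneous dynamics cost a polynomial factor in time, and no amount of communication recovers it.*

**Best Policy Identification.** A Markov decision process (MDP) has $S$ states, $A\ge2$ actions, a horizon $H$ and a fixed initial state $s_1$. An *episode* has $H$ steps. Playing action $a$ in state $s$ at step $h$ visits the *triple* $x=(h,s,a)$. It produces an *outcome*, consisting of a reward in $[0,1]$ and a next state, drawn from an unknown distribution $P_x$.

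A *policy* maps each pair $(h,s)$ to an action or a distribution on actions. A *history-dependent* policy may also use the earlier states and actions of the episode. The value $V^\pi\in[0,H]$ is the expected total reward of $\pi$. A single agent needs $\tilde\Theta(SAH^3/\varepsilon^2)$ episodes to find a policy within $\varepsilon$ of the best value [DMKV21, ZCLD24]. Throughout, a tilde hides logarithmic factors, and $\log$ has base 2.

**The Collaborative Learning Model.** There are $K$ agents, each running at most one episode per time step. Time is divided into $R$ rounds. Within a round, each agent adapts freely to its own observations. Between rounds, the agents exchange arbitrary messages. After $T$ time steps in total they output a common policy. An algorithm with $R=2$ communicates once.

**Heterogeneous Environments.** Agent $k$ interacts with its own MDP, with values $V_k^\pi$. The objective is the global value
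$$\bar V^\pi=\frac1K\sum_{k\in[K]}V_k^\pi .$$
A policy is *$\varepsilon$-optimal* if its global value is within $\varepsilon$ of the maximum over policies. This is a standard objective in federated reinforcement learning [JPY+22, WHZ+24], and for $S=H=1$ it is the objective of [KZ24]. A randomized policy is a mixture of deterministic ones, so a deterministic policy attains the maximum.

**Our Results.** Define
$$T^\star=\frac{S^2AH^3}{\varepsilon^2}\min\Big\{1,\frac HK\Big\}+\frac{SAH^2}{\varepsilon},$$
and let $C$ be a sufficiently large universal constant. Our main result is a lower bound.

**Theorem 1 (Main Theorem).** *Let $K\ge2$, $S\ge16$, $H\ge C\log^2(SK)$ and $\varepsilon\le H/(C\log^2S)$. Any CL algorithm, with any number of rounds, that outputs an $\varepsilon$-optimal policy with probability $0.99$ on every input needs time $\Omega(T^\star/\log^5(SAHK))$. This holds even if all agents have the same known reward function.*

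A single communication phase suffices to match it.

**Theorem 2.** *For all $S,A,H,K$ and $\varepsilon\le H$, there is a $2$-round CL algorithm that outputs an $\varepsilon$-optimal policy with probability $0.99$ in time $O(T^\star\log^4(2SAH^2K/\varepsilon))$.*

Ignoring logarithms, we obtain three regimes.

| Number of agents | Optimal time | Speedup over one agent in one MDP |
|---|---|---|
| $2\le K\le H$ | $S^2AH^3/\varepsilon^2$ | $1/S$ |
| $H\le K\le SH^2/\varepsilon$ | $S^2AH^4/(K\varepsilon^2)$ | $K/(SH)$ |
| $K\ge SH^2/\varepsilon$ | $SAH^2/\varepsilon$ | $H/\varepsilon$ |

We also determine the total number of episodes when agents may do unequal amounts of work. This covers the *population* version of the problem. There the learner draws MDPs from an unknown distribution, runs as many episodes as it wishes in each, and maximizes the expected value in a fresh MDP.

**Theorem 3.** *Let $S\ge16$, $H\ge C\log S$ and $\varepsilon\le H/(C\log^2S)$. For every $K\ge2$, the total number of episodes needed for success probability $0.99$ is $\tilde\Theta(S^2AH^3\min\{K,H\}/\varepsilon^2)$. In the population version it is $\tilde\Theta(S^2AH^4/\varepsilon^2)$.*

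The loss persists for richer policies and for very similar environments.

**Theorem 4.** *Assume the conditions of Theorem 1.*

*(a) If both the output and the benchmark may be history-dependent, the optimal time is $\tilde\Theta(S^2AH^3/\varepsilon^2)$ for every $K\ge2$ and $R\ge2$.*

*(b) Let $\zeta\le1/H$ and $\varepsilon\le\zeta^2H^2/(C\log^2S)$. Suppose that at every triple the outcome distributions of any two agents are within total variation distance $\zeta$. Then the time needed is still $\tilde\Omega\big(\zeta^2H^2S\cdot SAH^3/(K\varepsilon^2)\big)$.*

Part (b) rules out linear speedup at high accuracy once $\zeta\gg1/(H\sqrt S)$. We do not claim that its dependence on $\zeta$ is tight.

Our bounds are worst-case over instances, whereas those of [KZ24] are relative to an instance's gap complexity, so the two results are consistent. Our bounds also concern episodes rather than computation. The last step of our algorithm optimizes a shared policy over known MDPs, which is NP-hard in general [SKD21].

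### 1.1 Related Work

Round-speedup tradeoffs for bandits were developed in [HKK+13, TZZ19, KZZ20] for identical environments and in [KZ24] for different ones. For identical MDPs, the batched algorithm of [ZJZJ22] gives an almost linear speedup in $\tilde O(H)$ rounds when $\varepsilon$ is small. With polynomially many agents and known rewards, time $H$ suffices [BLM26]. Theorem 1 shows that both statements fail for heterogeneous dynamics.

In federated reinforcement learning with different dynamics, the guarantees of [JPY+22, LTM+24] contain an error that grows with the heterogeneity. The algorithms of [WHZ+24] avoid this error, but they find stationary points. We require global near-optimality.

The closest earlier results concern a single learner facing several MDPs. Ye et al. [YCWD23] solve the population version with a number of episodes of order $\varepsilon^{-4}$. Theorem 3 improves this to $\varepsilon^{-2}$ and is tight in all parameters, up to logarithms. For latent MDPs whose identity is revealed after each episode, the known upper bounds have order $S^2A$ per environment [KECM21, ZWD23], while the lower bound of [ZWD23] has order $SA$. So upper bounds of order $S^2A$ per agent were known. To our knowledge, the matching lower bound, the optimal decrease with $K$ and the saturation of the speedup are new. We credit the tools we borrow in the next section.

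## 2 Technical Overview of The Main Result

**Two Agents Encode a Distance.** Suppose that an action sends Alice to a random state drawn from an unknown distribution $P$, and sends Bob to a uniformly random state. At the next step, Alice is rewarded for one action and Bob for the other. A shared policy must then guess from the state who is using it. Its best advantage is the total variation distance of $P$ from uniform.

Approximating this distance within a constant factor takes almost $S$ times more samples than estimating a mean. This is known from moment matching [VV11, JHW18, CJKL22], and we give a short proof of the version we need. We hide one distribution that is far from uniform among about $SAH$ closer ones, using a wait-then-branch layout as in [DMKV21]. The reward-free lower bound of [JKSY20] also gains a factor $S$, but does so by allowing many reward functions. Here there is only one.

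**Many Groups in One Policy.** The guess occupies one step of the policy, and the choice of distribution occupies a logarithmic number of steps. One policy can therefore serve about $H$ groups of agents with unrelated problems, each of which has to be solved separately.

**A Limit on Parallelism.** For very large $K$, we make each agent's reward depend on the parity of about $\log K$ private bits. The positions of the bits are common to all agents, but their values are independent. Nothing is learned about the positions until one agent has visited all of them by itself.

**The Algorithm.** Each agent explores alone and builds an empirical MDP. We show that the empirical value of any fixed policy is sub-Gaussian with variance $O(U)$ and has bias at most $U$, where $U\approx SAH/T$ and values are scaled to $[0,1]$. Averaging over the agents divides the variance by $K$ and leaves the bias. These two effects give the two terms of $T^\star$.

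The exploration uses inverse-count bonuses [MDJ+21], the profile-counting argument of [ZCLD24] and a reusable holdout [DFH+15]. Related exploration guarantees appear in [LYCF24, RC26] with lower-order terms, and in [CZ26] without them. We need a coverage statement for all policies at once, so we prove one. Uniform evaluation of policies in one MDP was studied in [YBW21]. The population algorithm uses multilevel Monte Carlo [Gil08].

## 3 The Impossibility Result

We treat an algorithm as one sequential learner that repeatedly picks an agent, runs an episode in its MDP and sees the result. This includes CL algorithms with any number of rounds. We use the following notation.

- $m$ is the largest power of two with $m\le S/4$, so $m\ge4$.
- $t=\log m+4$ and $b=1/(3000(1+\ln t))$. Note that $t/b^2=O(\log^2S)$.
- $\|u\|=\frac1m\sum_i|u_i|$ for $u\in\mathbb R^m$.
- Action 1 is read as the bit 1 and every other action as the bit 0, so a sequence of actions *spells* a number.

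Since transitions depend on the step, states can be reused at different steps. Unused states are self-loops.

### 3.1 The Hard Input Distribution and Its Properties

**Lemma 5.** *There are distributions $\nu_0,\nu_1$ on $[-t,t]$ with the same moments up to degree $2t$ such that $\mathbb E_{\nu_0}|u|\le b/1000$, and $|u|\ge b$ always under $\nu_1$.*

*Proof.* Let $\omega(z)=z\prod_{j=1}^t(z^2-j^2)$. Lagrange interpolation at the integers $-t,\dots,t$ gives, for every polynomial $f$ of degree at most $2t$,
$$\frac{f(b)+f(-b)}2=\sum_{i=-t}^t\alpha_if(i),\qquad \alpha_i=\frac{b\,\omega(b)}{\omega'(i)(b^2-i^2)}. \tag{1}$$
We have $\alpha_0=\prod_j(1-b^2/j^2)>0$. Also $|\omega(b)|\le b\,(t!)^2$ and $|\omega'(i)|=(t+i)!\,(t-i)!\ge(t!)^2$. Hence $|\alpha_i|\le 4b^2/(3i^2)$ for $i\ne0$.

Let $\nu_0$ put mass proportional to $\alpha_i$ on each $i$ with $\alpha_i>0$. Let $\nu_1$ put mass proportional to $1/2$ on each of $\pm b$, and to $|\alpha_i|$ on each $i$ with $\alpha_i<0$. By (1), the two normalizing constants are equal and at least 1, and the moments agree. Since $\alpha_0>0$, $\nu_1$ has no mass at 0. Finally, $\mathbb E_{\nu_0}|u|\le3b^2(1+\ln t)=b/1000$. ∎

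Let $\mathcal D_1=\nu_1^{\otimes m}$, and let $\mathcal D_0$ be $\nu_0^{\otimes m}$ conditioned on $\|u\|\le b/10$. For $0<\gamma\le1/t$, define a distribution on $[m]\times\{\pm1\}$ by
$$Q_u(i,\sigma)=\frac{1+\sigma\gamma u_i}{2m}.$$
Its total variation distance from uniform is $\gamma\|u\|/2$. Let $n_0=\lfloor m/(6\gamma^2t)\rfloor$, so that $n_0\ge m/(12\gamma^2t)$.

**Lemma 6.** *Draw $u$, and then draw $n_0$ independent samples from $Q_u$. The laws of the samples under $u\sim\mathcal D_0$ and $u\sim\mathcal D_1$ are within total variation distance $0.02$.*

*Proof.* By Markov's inequality, replacing $\mathcal D_0$ by $\nu_0^{\otimes m}$ costs at most $0.01$. The indices of the samples are uniform and independent of $u$. Given the indices, the signs belonging to different indices are independent.

Consider an index that appears $n$ times. Relative to the uniform distribution, its signs have density
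$$\sum_{I\subseteq[n]}\gamma^{|I|}\,\mathbb E[u^{|I|}]\prod_{l\in I}\sigma_l .$$
By Lemma 5, Parseval's identity and Cauchy–Schwarz, the two laws of these signs are within distance $\big(\sum_{j>2t}\binom nj(\gamma t)^{2j}\big)^{1/2}$.

Since $n$ is binomial, $\mathbb E\binom nj=\binom{n_0}jm^{-j}\le(en_0/(mj))^j$. So for $j>2t$ the $j$-th term has expectation at most $(e/12)^j\le4^{-j}$. By Jensen's inequality, the $m$ indices together contribute at most $m4^{-t}\le0.01$. ∎

**The Environments.** Assume $H\ge C\log S$. Set
$$H'=\lfloor H/4\rfloor,\qquad w=\lceil\log H\rceil+\log m+1,\qquad J=\lfloor(H'-1)/w\rfloor .$$
Then $J\ge8$ and $J=\Omega(H/\log(SH))$. The construction has two parameters: a positive integer $G\le\min\{K/2,J/2\}$ and a number $\zeta\in(0,1]$. Let
$$p=1-(1-\zeta)^{H'},\qquad \gamma=\frac{72\,\varepsilon}{pHb},$$
and assume $\gamma t\le1$.

Form $G$ groups, each with $\lfloor K/(2G)\rfloor$ copies of Alice and equally many copies of Bob. The groups contain at least half of the agents. A *location* is an element $z=(j,y,a)$ of $[J]\times[m]\times[A]$. Each group $g$ has a vector $u_{g,z}$ at each location. An episode in group $g$ has four stages.

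1. *Selection (steps $1$ to $H'$).* This stage contains $J$ consecutive slots of $w$ steps. The agent skips a slot unless the slot's first $\lceil\log H\rceil$ actions spell $g$. In the first slot $j$ that is not skipped, the next $\log m$ actions specify $y\in[m]$, and the last action is $a$. This *selects* $z=(j,y,a)$. Alice moves to a state $(i,\sigma)\sim Q_{u_{g,z}}$, and Bob moves to a uniform state $(i,\sigma)$. If all slots are skipped, both move to a uniform state at step $H'$.
2. *Test (steps $H'+1$ to $2H'$).* The agent stays at $(i,\sigma)$ until step $H'+g$. There its state is replaced by the bit that it plays.
3. *Payment (steps $2H'+1$ to $3H'$).* At each step, an Alice holding bit 1 or a Bob holding bit 0 moves to an absorbing *good* state with probability $\zeta$. Otherwise the state is unchanged.
4. *Reward (the remaining steps).* The good state pays 1 per step. There are no other rewards.

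At most $3m+2\le S$ states are needed at any step. Agents outside the groups behave like Bob in group 1, except that they never reach the good state.

**Hard Input Distribution.** Choose *planted* locations $z_1^*,\dots,z_G^*$ uniformly, subject to lying in distinct slots. Independently draw $u_{g,z}\sim\mathcal D_1$ if $z=z_g^*$, and $u_{g,z}\sim\mathcal D_0$ otherwise.

**Lemma 7.** *Let $\pi$ be any policy, possibly history-dependent, and let $\rho_g$ be the probability that it selects $z_g^*$ in group $g$. If $\frac1G\sum_g\rho_g\le1/2$, then $\pi$ is not $\varepsilon$-optimal.*

*Proof.* The average value of Alice and Bob in group $g$ is $\frac p2(H-3H')(1+\Delta_g)$, where $\Delta_g$ is Alice's probability of playing bit 1 at the test minus Bob's. Up to the test, their dynamics differ only in the draw of $(i,\sigma)$. Hence, given that $z$ is selected, the difference is at most $\gamma\|u_{g,z}\|/2$. It is 0 if nothing is selected. This bound is at least $\gamma b/2$ at $z_g^*$, and at most $\gamma b/20$ elsewhere.

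One deterministic policy attains the bound at $z_g^*$ for all groups at once. In the slot of $z_g^*$ it spells $g$ and selects $z_g^*$, and in unused slots it spells 0. At step $H'+g$ it plays bit 1 in state $(i,\sigma)$ exactly when $\sigma(u_{g,z_g^*})_i>0$. Compared with this policy, $\pi$ loses at least
$$\frac12\cdot\frac p2\cdot\frac H4\cdot0.45\,\gamma b\cdot\frac1G\sum_g(1-\rho_g)>\frac{pH\gamma b}{72}=\varepsilon. \qquad ∎$$

### 3.2 The Lower Bound on the Total Number of Episodes

**Theorem 8.** *Any algorithm that succeeds with probability $0.99$ on the hard input distribution needs*
$$\Omega\left(\frac{G\,p^2\,S^2AH^3}{\varepsilon^2\log^3(SH)}\right)$$
*episodes in total.*

*Proof.* Let $\Lambda=(J-G+1)mA\ge16$. Suppose that the algorithm uses at most $G\Lambda n_0/160$ episodes. Let $N_g$ be the number of episodes run in group $g$. Let $\hat z_g$ be the location selected by one extra run of the output policy in group $g$. We claim that
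$$\Pr[N_g\le\Lambda n_0/16\ \text{ and }\ \hat z_g=z_g^*]\le0.02+1/8. \tag{2}$$

Condition on the parameters of all other groups. Then $z_g^*$ is uniform over $\Lambda$ locations. For every location, draw in advance the sequence of states that the Alices of group $g$ will receive there. Consider a *null* experiment in which $u_{g,z_g^*}$ is also drawn from $\mathcal D_0$. By Lemma 6, we can couple the two experiments so that the first $n_0$ states at $z_g^*$ agree with probability $0.98$. We use the same sequences at all other locations and the same remaining randomness. When the coupling succeeds, the runs coincide until the $(n_0+1)$-st state at $z_g^*$ is requested.

In the null experiment, let $B$ consist of $\hat z_g$ and the locations requested more than $n_0$ times during the first $\Lambda n_0/16$ episodes of group $g$. Then $|B|\le\Lambda/16+1\le\Lambda/8$, and $B$ is independent of $z_g^*$. If the coupling succeeds and the event in (2) occurs in the real experiment, then $z_g^*\in B$. This proves (2).

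At most $G/10$ groups have $N_g>\Lambda n_0/16$. Hence the output satisfies
$$\mathbb E\Big[\frac1G\sum_g\rho_g\Big]\le0.1+0.02+0.125<\frac14 .$$
By Markov's inequality and Lemma 7, the algorithm fails with probability at least $1/2$. The theorem follows from $\Lambda=\Omega(SAH/\log(SH))$ and $n_0=\Omega(Sp^2H^2/(\varepsilon^2\log^2S))$. ∎

Take $\zeta=1$ and $G=\min\{\lfloor K/2\rfloor,\lfloor J/2\rfloor\}$. The assumption $\varepsilon\le H/(C\log^2S)$ gives $\gamma t\le1$. So the total number of episodes is
$$\Omega\left(\frac{S^2AH^3\min\{K,H\}}{\varepsilon^2\log^4(SH)}\right). \tag{3}$$
This is the lower bound of Theorem 3 for $K$ agents. It also applies to the population version, since a population algorithm can be run on the uniform distribution over $K=H$ agents.

**Proof of the Lower Bounds in Theorem 4.** For (a), take $\zeta=1$ and $G=\lfloor K/2\rfloor$. Let the states of the first $\lceil\log K\rceil$ steps display the group number, and use the construction on the remaining steps. All groups now respond to the number 1 and are tested at the same step, and their planted locations are independent. A history-dependent policy knows the group, so it can attain the bound in Lemma 7 for all groups at once. The proof of Theorem 8 applies with $\Lambda=JmA$. Dividing the resulting bound by $K$ gives the claim.

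For (b), take $G=1$ and the given $\zeta$. Then $p\ge\zeta H/10$, and the assumption on $\varepsilon$ gives $\gamma t\le\zeta$. The agents' transitions differ only at the selection, by at most $\gamma t/2$, and in the payment stage, by at most $\zeta$. Apply Theorem 8 and divide by $K$. ∎

### 3.3 Large $K$

**Theorem 9.** *Under the conditions of Theorem 1, if $K\ge200\,SH\ln A$, then the time needed is $\Omega\big(SAH^2/(\varepsilon\log K\log S)\big)$.*

*Proof.* **The environments.** At step 1, an agent enters a *maze* with probability $q=60\varepsilon/H$. Otherwise it moves to an absorbing state without reward. The maze ends before step $\lfloor H/2\rfloor$ and has $D=\lceil\log K\rceil+7$ phases. Each phase has
$$J'=\left\lfloor\frac{\lfloor H/2\rfloor-2}{D(\log m+2)}\right\rfloor$$
slots of $\log m+2$ steps. In each phase, the agent uses the first slot $j$ that begins with bit 1. The rest of that slot specifies $y\in[m]$ and an action $a$, and thereby selects the location $(j,y,a)$. An agent that selects nothing in a phase moves to the absorbing state.

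Each phase has $\Lambda'=J'mA=\Omega(SAH/(\log K\log S))$ locations. The assumption on $H$ gives $J'\ge1$ and $\Lambda'\ge4D$.

Agent $k$ has an independent uniform bit $\beta_k(d,z)$ for each phase $d$ and location $z$. Its state records the parity of the bits at the locations selected so far. At most $2m+5\le S$ states are needed. Choose independent uniform locations $z_1^*,\dots,z_D^*$, common to all agents, and set
$$c_k=\beta_k(1,z_1^*)\oplus\dots\oplus\beta_k(D,z_D^*).$$
An agent that leaves the maze with parity $c_k$ moves to a good state, which pays 1 in each of the last $\lceil H/2\rceil$ steps. There are no other rewards.

The policy that selects $z_1^*,\dots,z_D^*$ solves every agent's maze. A deterministic policy that solves at most $0.6K$ mazes therefore loses at least $0.4\,qH/2=12\varepsilon$.

**The analysis.** Suppose that a successful algorithm has time $T\le\Lambda'/(24q)$. Sample a deterministic policy $\hat\pi$ from its output. By Markov's inequality, $\hat\pi$ is $10\varepsilon$-optimal with probability at least $0.89$. Finally, let every agent run $\hat\pi$ once inside its maze. The extended transcript shows how many mazes $\hat\pi$ solves.

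Consider a null experiment in which the $c_k$ are independent uniform bits. A fixed deterministic policy then solves the mazes independently, each with probability at most $1/2$. By Hoeffding's inequality, the probability that some deterministic policy solves more than $0.6K$ mazes is at most $A^{SH}e^{-0.02K}\le0.01$.

In both experiments, reveal the $c_k$ at the start and reveal each $\beta_k(d,z)$ when it is first used. Every revealed bit is uniform given the past, unless it is the last of an agent's $D$ planted bits. So the experiments can be coupled to coincide until some agent has selected all $D$ planted locations, possibly in different episodes.

We bound the probability of this event in the null experiment. By a Chernoff bound, a given agent enters its maze at least $\Lambda'/4$ times with probability at most $2^{-\Lambda'/4}\le2^{-D}$. Otherwise it selects at most $\Lambda'/2$ locations in each phase, including the final run. The planted locations are independent of the null transcript, so these selections contain all of them with probability at most $2^{-D}$. The event thus has probability at most $2K2^{-D}\le1/64$.

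In the real experiment, $\hat\pi$ is therefore $10\varepsilon$-optimal with probability at most $0.01+1/64$. This is a contradiction. ∎

**Putting Things Together (Proof of Theorem 1).** Dividing (3) by $K$ gives the first term of $T^\star$. If $K\ge200\,SH\ln A$, Theorem 9 gives the second term. Otherwise the first term is at least $SAH^3/(200\,\varepsilon^2\ln A)$, so it dominates the second up to a factor $O(\log A)$. ∎

## 4 The Algorithm

The algorithm works for any class $\Pi$ of deterministic history-dependent policies. Write $X=SAH$ and $v_k^\pi=V_k^\pi/H$. Each observed reward $r$ is replaced by a Bernoulli bit with mean $r$. This preserves all values, and an outcome now has at most $2S$ possible values.

Each agent runs a local procedure Explore, described in Section 4.1. It returns a count $n(x)$ and $n(x)$ outcomes for every triple $x$. The *empirical MDP* draws the outcome at $x$ uniformly from these samples. For a trajectory, let $F\in[0,1]$ be its total reward divided by $H$ if all its triples have $n(x)>0$, and let $F=0$ otherwise. The *local estimate* $\hat v^\pi$ is the expectation of $F$ under $\pi$ in the empirical MDP.

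> **Algorithm 1.** CL-Policy$(\Pi,\varepsilon,\delta)$
>
> 1. Set $\theta=\dfrac{\varepsilon}{6H}$ and $U=\min\left\{\theta,\ \theta^2\max\Big\{\dfrac{K}{16\ln(4|\Pi|/\delta)},\dfrac1{13S}\Big\}\right\}$.
> 2. Each agent runs Explore$(U,\delta/(4K))$ and broadcasts the result.
> 3. Return the first policy in $\Pi$ that maximizes $\frac1K\sum_k\hat v_k^\pi$.

**Theorem 10.** *For $\varepsilon\le H$, with probability $1-\delta$, Algorithm 1 returns a policy whose global value is within $\varepsilon$ of the best in $\Pi$. It communicates once, and its time is*
$$O\left(\Big(\frac{SAH^3}{\varepsilon^2}\min\Big\{S,\frac{\ln(4|\Pi|/\delta)}K\Big\}+\frac{SAH^2}{\varepsilon}\Big)\log^3\frac{2SAH^2K}{\varepsilon\delta}\right).$$

Taking the $A^{SH}$ deterministic policies gives Theorem 2. Taking all deterministic history-dependent policies gives the upper bound in Theorem 4(a).

We use two standard facts. The first follows from $e^z\le1+z+z^2$ for $z\le1$. The second follows from Ville's inequality and the chord bounds for $e^{\pm z}$ on $[0,1]$.

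**Fact 11.** *(a) If $|Y-\mathbb EY|\le B$ and $|a|\le1/B$, then $\mathbb Ee^{a(Y-\mathbb EY)}\le e^{a^2\operatorname{Var}Y}$.*

*(b) Let $Y_i\in[0,B]$ be adapted, with conditional means $\mu_i$. Each of the bounds $\sum Y_i\le2\sum\mu_i+B\ln(1/\delta)$ and $\sum\mu_i\le2\sum Y_i+2B\ln(1/\delta)$ holds for all prefixes with probability $1-\delta$.*

### 4.1 Local Exploration

Given $U,\delta\in(0,1)$, set
$$M=\big\lceil C_2(X/U)\log^3(2X/(U\delta))\big\rceil,\qquad \ell=\lceil\log(2XM/\delta)\rceil,\qquad L=C_1\ell^2 .$$
Here $C_1$ is a large even constant, and $C_2$ is large in terms of $C_1$. We call counts $n(\cdot)$ *covering* if every history-dependent policy satisfies
$$\mathbb E^\pi\min\Big\{1,\sum_{h=1}^H\frac{\ell}{n(x_h)}\Big\}\le U, \tag{4}$$
where $x_h$ is the triple visited at step $h$ and $\ell/0=\infty$.

**Lemma 12.** *Explore$(U,\delta)$ uses $65M$ episodes. It can be coupled with an ideal output that has the following properties.*

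1. *The counts are even and at most $M$. Given the counts, all samples are independent, and those at $x$ have law $P_x$.*
2. *With probability $1-\delta$, the actual and ideal outputs are equal and the counts are covering.*

**The Procedure.** There are $M$ iterations. Each runs one policy for one *counting* episode and 64 *supply* episodes. Let $N(x)$ be the number of visits to $x$ in counting episodes so far. Let $n(x)$ be the largest element of $\{0,L,2L,4L,\dots\}$ that is at most $N(x)$.

The outcomes seen at $x$ in supply episodes fill disjoint blocks in order. For each level $n=L,2L,\dots$ there are three blocks:

- a *model block* of $n$ outcomes;
- a *test block* of $n$ pairs of outcomes;
- an *output block* of $n$ outcomes.

The procedure aborts, with arbitrary output, if it needs a block that is not yet full. For a function $f$ from states to $[0,1]$, let $\hat\mu_x(f)$ be the average of $f$ over the next states in the model block of level $n(x)$. Let $\hat\tau_x(f)$ be the average of
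$$f(y)-\tfrac1{12}(f(y)-f(y'))^2$$
over the pairs of next states in the test block of that level.

> **Algorithm 2.** Explore$(U,\delta)$
>
> Set $Z(x)=L$ for all $x$. Repeat the following $M$ times.
>
> 1. Set $W_{H+1}=0$. For $h=H,\dots,1$, process each triple $x$ of step $h$:
>    - if $n(x)=0$, set $Q(x)=1$;
>    - otherwise double $Z(x)$ as long as $\hat\tau_x(W_{h+1})>\hat\mu_x(W_{h+1})+Z(x)/n(x)$, and then set $Q(x)=\min\{1,\ \hat\mu_x(W_{h+1})+3Z(x)/n(x)\}$.
>
>    Then set $W_h(s)=\max_aQ(h,s,a)$.
> 2. Run the policy that is greedy for $Q$ for one counting episode and 64 supply episodes.
>
> Return the counts $n(x)$ and the output blocks of those levels.

*Proof of Lemma 12.* **The ideal run.** Draw in advance an i.i.d. sequence of supply outcomes for each triple. The ideal run reads its blocks directly from these sequences and uses independent randomness for its counting episodes. Its counts do not depend on the output blocks, which proves Property 1.

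The actual run agrees with the ideal run unless it aborts. The blocks up to level $n$ need at most $8n$ outcomes. In each iteration, all 65 episodes visit $x$ with the same conditional probability. By Fact 11(b), with probability $1-\delta/4$, every triple always has at least $16N(x)-17\ln(8X/\delta)$ supply visits. This is at least $8N(x)$ when $N(x)\ge L$, so the run does not abort.

From now on we consider the ideal run. For a triple $x$ of step $h$ in a given iteration, write $f=W_{h+1}$, $n=n(x)$ and $\sigma^2=\operatorname{Var}_{P_x}(f)$. A doubling requires $Z(x)<n\le M$. So each of $Z(x)$ and $n(x)$ increases at most $\ell$ times, and each has at most $(M+1)^\ell$ possible histories.

**The test blocks.** A term of $\hat\tau_x(f)$ has mean $P_xf-\sigma^2/6$ and variance at most $3\sigma^2$. For fixed $f$ and $n$, Fact 11(a) with $a=\pm1/36$ gives
$$P_xf-\frac{\sigma^2}4-\frac Ln\ \le\ \hat\tau_x(f)\ \le\ P_xf-\frac{\sigma^2}{12}+\frac Ln \tag{5}$$
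except with probability $2e^{-L/36}$.

The test blocks of $x$ affect the run only through the history of $Z(x)$. Once all other randomness is fixed, at most $M(M+1)^\ell$ pairs $(f,n)$ can therefore occur at $x$. By a union bound, with probability $1-\delta/4$, (5) holds throughout the run at all triples with $n>0$.

**The model blocks.** Let $Y_{x,n}$ be the maximum of
$$n\big(|\hat\mu_x(f)-P_xf|-\sigma^2/12\big)_+$$
over the iterations in which $x$ has level $n$, and let it be 0 if there are none.

Prescribe the histories of $n(x)$ and $Z(x)$ for all triples. There are at most $(M+1)^{2\ell X}$ ways to do so. With these histories prescribed, the $M$ functions $W_{h+1}$ depend only on the model blocks of steps after $h$. Given those blocks, the variables $Y_{x,n}$ of step $h$ are independent, and Fact 11(a) with $a=\pm1/12$ gives $\mathbb Ee^{Y_{x,n}/12}\le2M+1$. Integrating one step at a time gives
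$$\mathbb E\exp\Big(\tfrac1{12}\sum_{x,n}Y_{x,n}\Big)\le(2M+1)^{\ell X}.$$
A union bound over the histories shows that, with probability $1-\delta/4$, the run satisfies $\sum_{x,n}Y_{x,n}=O(X\ell^2)$.

By the upper bound in (5), a doubling at level $n$ requires $Z(x)<Y_{x,n}+L$. The final values of $Z$ thus satisfy
$$\sum_xZ(x)\le2XL+2\sum_{x,n}Y_{x,n}=O(X\ell^2). \tag{6}$$

**A lower bound on $W_1(s_1)$.** Let $\psi(z)=z-z^2/4$. Its slope on $[0,1]$ lies in $[1/2,1]$, and $P_x\psi(f)=\psi(P_xf)-\sigma^2/4$. If $Q(x)<1$, the exit condition of the doubling loop and (5) give $Q(x)\ge P_xf-\sigma^2/4+L/n$. Hence
$$\psi(Q(x))\ge P_x\psi(f)+\frac L{2n}.$$
Follow any history-dependent policy until it first meets a triple with $Q(x)=1$, where $\psi(Q(x))=3/4$. Since $W_h(s)\ge Q(h,s,a)$, telescoping gives
$$W_1(s_1)\ge\psi(W_1(s_1))\ge\frac12\,\mathbb E^\pi\min\Big\{1,\sum_h\frac L{n(x_h)}\Big\}. \tag{7}$$
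Counts only grow, so (7) also holds with the final counts on the right.

**An upper bound on $W_1(s_1)$.** Let $\chi(z)=z+z^2/4$ and $e(x)=(\chi(Q(x))-P_x\chi(f))_+\le5/4$. If $n>0$, then
$$Q(x)\le P_xf+\frac{\sigma^2}{12}+\frac{Y_{x,n}+3Z(x)}n .$$
The slope of $\chi$ on $[0,1]$ lies in $[1,3/2]$, and $P_x\chi(f)=\chi(P_xf)+\sigma^2/4$. It follows that $e(x)\le\frac32(Y_{x,n}+3Z(x))/n$.

Counting episodes visit $x$ at most $L$ times at level 0 and at most $n$ times at level $n$. By (6), the sum of $e(x)$ over all visits in all counting episodes is $O(X\ell^3)$.

In each iteration, telescoping under the greedy policy gives $W_1(s_1)\le\chi(W_1(s_1))\le\mathbb E\sum_he(x_h)$. Apply Fact 11(b) with $B=5H/4$, conditioning on all blocks. With probability $1-\delta/4$, the sum of $W_1(s_1)$ over the $M$ iterations is $O(X\ell^3)$. By (7), the left side of (4) is then $O(X\ell^3/M)$, which is at most $U$. ∎

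### 4.2 Evaluating All Policies

Fix one agent, consider its ideal output, and condition on covering counts. By (4),
$$0\le v^\pi-\mathbb E^\pi F\le U. \tag{8}$$

**Lemma 13.** *(a) For every deterministic history-dependent $\pi$ and every real $\lambda$,*
$$\mathbb E\exp\big(\lambda(\hat v^\pi-\mathbb E^\pi F)\big)\le\exp(16U\lambda^2).$$
*(b) For $0<\theta\le1/2$, with probability $1-\delta$, all such policies satisfy $|\hat v^\pi-\mathbb E^\pi F|\le\theta+13SU/\theta$.*

*Proof.* We bound upward deviations. Replacing $F$ by $1-F$ bounds downward ones. Let $\hat P_x$ be the empirical outcome distribution. If $n(x)=0$, put $\hat P_x=P_x$, which does not change $\hat v^\pi$.

Let $\xi$ be a partial trajectory of $\pi$ that ends in a triple $x$, and let $\Pr[\xi]$ be its probability in the true MDP. Let $f_\xi(o)$ be the expectation of $F$ when $\xi$ is followed by the outcome $o$ and then continued in the empirical MDP. This function depends only on the samples of steps after that of $x$.

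For $0<\theta\le1/2$ let $\phi(z)=z+\theta z^2$. On $[0,1]$ it is convex, increasing and 2-Lipschitz. Telescoping over the steps gives
$$\hat v^\pi-\mathbb E^\pi F-\theta\ \le\ \phi(\hat v^\pi)-\mathbb E^\pi\phi(F)\ =\ \sum_\xi\Pr[\xi]\,\Gamma_\xi, \tag{9}$$
where $\Gamma_\xi=\phi(\hat P_xf_\xi)-P_x\phi(f_\xi)$. Terms with $n(x)=0$ vanish. Writing $\sigma^2=\operatorname{Var}_{P_x}(f_\xi)$, we have $P_x\phi(f_\xi)=\phi(P_xf_\xi)+\theta\sigma^2$.

**(a)** If $\lambda>1/(16U)$, the claim follows from $|\hat v^\pi-\mathbb E^\pi F|\le1$. For $0<\lambda\le1/(16U)$, set $\theta=8U\lambda$. Fix a triple $x$ with $n=n(x)>0$, and condition on the samples of later steps. Let $d$ be the probability that $\pi$ visits $x$. By (4), $d/n\le U$.

Split the samples at $x$ into $n/2$ pairs $(o_i,o_i')$. By convexity, $\phi(\hat P_xf_\xi)$ is at most the average of the independent variables
$$Y_i=\phi\Big(\frac{f_\xi(o_i)+f_\xi(o_i')}2\Big).$$
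Each lies in $[0,3/2]$, has mean $P_x\phi(f_\xi)-\the\sigma^2/2$ and has variance at most $2\sigma^2$, where $\the=\theta$. Apply Fact 11(a) with $a=2\lambda d/n\le\theta/4$. This gives
$$\mathbb Ee^{\lambda d\,\Gamma_\xi}\le\exp\Big(\frac n2\Big(-\frac{a\theta\sigma^2}2+2a^2\sigma^2\Big)\Big)\le1 .$$
The terms of (9) that end in $x$ form a convex combination of the variables $d\,\Gamma_\xi$. By Jensen's inequality, their sum obeys the same exponential bound. The samples at different triples of one step are independent. Integrating one step at a time therefore gives $\mathbb E\exp(\lambda\sum_\xi\Pr[\xi]\Gamma_\xi)\le1$. By (9), the expectation in (a) is at most $e^{\lambda\theta}=e^{8U\lambda^2}$.

**(b)** The method of types gives $\Pr[\mathrm{KL}(\hat P_x\|P_x)\ge z]\le(n+1)^{2S}e^{-nz}$. So with probability $1-\delta$, every triple with $n(x)>0$ has $\mathrm{KL}(\hat P_x\|P_x)\le3S\ell/n(x)$.

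By the Donsker–Varadhan inequality and Fact 11(a) with $a=\theta/2$, every $[0,1]$-valued $f$ satisfies
$$\hat P_xf-P_xf\le\frac2\theta\,\mathrm{KL}(\hat P_x\|P_x)+\frac\theta2\operatorname{Var}_{P_x}(f).$$
Hence $\Gamma_\xi\le12S\ell/(\theta\,n(x))$ for all policies and all $\xi$.

Stop the telescoping in (9) at the first step $h$ at which $\sum_{h'\le h}\ell/n(x_{h'})\ge1$. By (4), the earlier terms contribute at most $12SU/\theta$. Also by (4), stopping has probability at most $U$, and it leaves a remainder of at most $3/2$. The total is at most $13SU/\theta$. ∎

**Proof of Theorem 10.** With probability $1-\delta/4$, all actual outputs equal the ideal ones and all counts are covering. Conditioned on the ideal counts, the agents' ideal samples are independent. There are two cases.

- If $U\le K\theta^2/(16\ln(4|\Pi|/\delta))$, then Lemma 13(a) gives, for each $\pi$,
$$\Pr\Big[\Big|\frac1K\sum_k(\hat v_k^\pi-\mathbb E_k^\pi F_k)\Big|>2\theta\Big]\le2e^{-K\theta^2/(16U)}\le\frac{\delta}{2|\Pi|}.$$
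- Otherwise $U\le\theta^2/(13S)$. With probability $1-\delta/4$, Lemma 13(b) bounds the deviation by $2\theta$ for all agents and all policies.

In both cases, (8) shows that with probability $1-\delta$ every value $\bar V^\pi/H$ with $\pi\in\Pi$ is estimated within $3\theta$. The maximizer therefore loses at most $6\theta H=\varepsilon$. The time bound follows from Lemma 12. ∎

### 4.3 A Population of Environments

It remains to prove the upper bounds in Theorem 3. Theorem 10 gives a total of $\tilde O(KS^2AH^3/\varepsilon^2)$ episodes. We show that $\tilde O(SAH^3\ln|\Pi|/\varepsilon^2)$ episodes suffice for any population. Applying this to the uniform distribution over the $K$ agents, with $|\Pi|=A^{SH}$, completes the proof.

Let $D=\lceil\log(4H/\varepsilon)\rceil$ and $U_j=2^{-j}$. For each $j\in[D]$, draw
$$K_j=\big\lceil C\,D^2U_jH^2\ln(400D|\Pi|)/\varepsilon^2\big\rceil$$
fresh environments. In each of them, run Explore with parameters $U_j$ and $U_{j-1}$, obtaining estimates $\hat v_{(j)}^\pi$ and $\hat v_{(j-1)}^\pi$. At level 0 we use $\hat v_{(0)}^\pi=0$ and run no episodes. Every call has failure parameter $1/(400\sum_jK_j)$. Average the differences $\hat v_{(j)}^\pi-\hat v_{(j-1)}^\pi$ over the $K_j$ environments, sum the averages over $j$, and return a policy that maximizes the sum.

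For the analysis, use the ideal estimates. Whenever the ideal counts are not covering, replace the estimate by the true value $v^\pi$ of that environment. With probability $0.995$, these replacements change nothing.

By (8) and Lemma 13(a), $\hat v_{(j)}^\pi-v^\pi$ has sub-Gaussian norm $O(\sqrt{U_j})$ in every environment. This also holds for $j=0$. Since the two estimates in a difference concern the same environment, each centered difference has sub-Gaussian norm $O(\sqrt{U_j})$ as well. By Hoeffding's inequality for sub-Gaussian variables, with probability $0.995$, all $D$ averages are within $\varepsilon/(4HD)$ of their expectations for all $\pi\in\Pi$.

The expectations telescope to $\mathbb E\hat v_{(D)}^\pi$, which is within $U_D\le\varepsilon/(4H)$ of $\mathbb Ev^\pi$ by (8) and Lemma 13(a). So the output is $\varepsilon$-optimal in $\Pi$ with probability $0.99$. The number of episodes is
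$$\sum_jK_j\cdot\tilde O(X/U_j)=\tilde O(SAH^3\ln|\Pi|/\varepsilon^2). \qquad ∎$$

**Remark 14.** In Algorithm 1, each agent explores in polynomial time and sends one message of $O(S^2AH)$ counts. The class $\Pi$ enters the exploration only through its size, so it can be chosen afterwards, independently of the data.
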